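\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\out}{\mathit{out}}
\newcommand{\sinit}{s_{\mathit{in}}}
\newcommand{\Pres}{P_{\mathrm{res}}}
\newcommand{\wv}{\mathsf{w}}

\begin{document}

\title{A One-Pass Proof of the Equivalence Refutation Rule
for Probabilistic Programs with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A One-Pass Proof of the Equivalence Refutation Rule}
\institute{}
\maketitle

\begin{abstract}
We revisit the rule of Chatterjee, Goharshady, Novotn\'y and \v{Z}ikeli\'c for
showing that two probabilistic programs with observe and score statements have
different output distributions. They remove conditioning by weighted restarting,
and prove that this transformation is correct and that the resulting rule is
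sound and complete. We give a short, self-contained proof of all three statements
under the original assumptions: almost-sure termination, bounded cumulative
weight and positive expected weight. The idea is to stop the certificate when the
first pass through the program ends. A rejected pass returns to the initial
state, so its contribution cancels. This yields one inequality, from which
termination of the restarted program, output equivalence and soundness all
follow. Completeness then uses the original witness.
\end{abstract}

\section{Introduction}

\emph{Probabilistic programs and conditioning.} A probabilistic program (PP)
draws random samples as it runs. Its \texttt{observe} and \texttt{score}
statements attach a weight to each run, and its meaning is the law of its output,
reweighted and normalized. To refute the equivalence of two PPs is to prove that
these laws differ.

\smallskip\noindent
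\emph{Refuting equivalence of PPs.} Chatterjee, Goharshady, Novotn\'y and
\v{Z}ikeli\'c~\cite{source} gave a proof rule for this task. It applies to PPs
that terminate almost surely and whose cumulative weight is bounded and has
positive mean. Their main result has three parts (Theorems~1--3 there and here).
First, \emph{weighted restarting} turns such a PP into an equivalent, almost
surely terminating PP without conditioning. Second, a suitable supermartingale
and submartingale for two restarted PPs certify that the original PPs differ.
Third, such certificates exist whenever the PPs differ.

\smallskip\noindent
\emph{The existing proof.} In~\cite{source}, runs of the restarted program are
cut into independent passes. Termination is proved by excluding two kinds of
infinite runs, and the output law is found by summing over the number of
restarts. Soundness is then imported from~\cite[Theorem~5.5]{pldi}, which rests
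on the classical and the extended optional stopping
theorems~\cite{williams,wang}. Completeness comes from the one-step equation for
reachability probabilities.

\smallskip\noindent
\textbf{Our contributions.} We show that the repeated restarts need no analysis.
\begin{compactenum}
\item \emph{One inequality for the whole result.} Lemma~\ref{lem:pass} passes
directly from a certificate for the restarted program to a bound on an
expectation in the original program. It looks only at the first pass, so it does
not presuppose that the restarted program terminates. Soundness is an instance of
the lemma. So is the correctness of weighted restarting, termination included.
The only tools are the Markov property at fixed times and the convergence
theorems for integrals. We cover all four side conditions allowed
in~\cite{source} and use no result of~\cite{source,pldi} and no martingale
theorem.
\item \emph{A by-product.} For polynomial certificates and polynomial PPs of
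bounded termination time, the side conditions can be omitted as soon as all
sampled distributions have finite moments (Corollary~\ref{cor:bounded}). The
corresponding shortcut in~\cite[Theorem~5]{source} requires bounded supports.
\end{compactenum}
The synthesis algorithm of~\cite{source} and its guarantees are not treated here.

\smallskip\noindent
\emph{Related work.} Weighted restarting is a form of von Neumann's rejection
sampling~\cite{neumann}. Restart constructions also appear for observe
statements~\cite{olmedo}, for scores at most one~\cite{borgstrom}, and for Markov
decision processes~\cite{baier}. Huber~\cite{huber} verifies such samplers from a
local condition and a separate termination proof, and Batz et al.~\cite{batz}
give closed forms for loops with independent iterations.

The shortest earlier route that we know replaces the sums of~\cite{source} by the
familiar renewal equation for rejection sampling (illustrated
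in~\cite[Example~2.1]{huber}). For Theorem~\ref{thm:restart} alone, that argument
is as brief as ours. For the whole result, it still needs three ingredients:
regeneration at a random time, optional stopping at termination, and the equation
for reachability probabilities. Stopping earlier removes the first ingredient,
because the renewal equation becomes the equality case of Lemma~\ref{lem:pass}.

Several individual steps are known. Telescoping under an integrable bound is the
usual proof of optional stopping~\cite{williams,wang}, and Schreuder et
al.~\cite{schreuder} use such a bound as a proof obligation for PPs. \v{C}e\v{s}ka
et al.~\cite{ceska} avoid restarts in Markov decision processes by reducing a
threshold on a conditional probability to the sign of an expected reward, which
parallels~\eqref{eq:key} below. The witness for completeness is that
of~\cite{source}. What we add is the choice of stopping time and the derivation
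of the three theorems from the resulting inequality.

\section{Preliminaries}

\emph{Programs.} We work with the imperative PPs of~\cite{source}. They have
Borel-measurable assignments and guards, loops, go-to statements, sampling from
arbitrary distributions, and the statements $\textbf{observe}(\phi)$ and
$\textbf{score}(e)$ with $e\ge0$. A \emph{state} $s=(\ell,\mathbf{x})$ consists
of one of finitely many locations and a real valuation of the variables. We write
$s^\out\in\R^k$ for the values of the $k$ output variables and $\sinit$ for the
initial state. States at the final location are \emph{terminal}.

\smallskip\noindent
\emph{Semantics.} One execution step is given by a Markov kernel $K$ on states,
with terminal states absorbing. We write $Kh(s)=\int h(s')\,K(s,ds')$, and an
inequality involving $Kh(s)$ includes the assertion that this integral is
defined. Let $\Prob_s$ be the law of the chain $S_0,S_1,\dots$ started at $s$;
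the probability of each event is a Borel function of $s$. The symbols $\Prob$ and
$\E$ refer to the chain started at $\sinit$, which visits only reachable states.
We let $\mathcal{F}_n$ be the $\sigma$-algebra generated by $S_0,\dots,S_n$, and
write $a\wedge b=\min\{a,b\}$.

\smallskip\noindent
\emph{Termination and weights.} Let $T$ be the first time at which the state is
terminal. The program is \emph{almost surely (a.s.) terminating} if
$\Prob[T<\infty]=1$. A terminating run has \emph{output} $X=S_T^\out$. Its
\emph{cumulative weight} $W$ is the product of the values of $e$ over all
executions of statements $\textbf{score}(e)$ and of the truth values ($0$ or $1$)
of $\phi$ over all executions of statements $\textbf{observe}(\phi)$. These
statements affect nothing but the weight.

\section{Equivalence Refutation Problem}

\emph{Problem assumptions.} We call a PP $P$ \emph{admissible} if it meets the
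three assumptions of~\cite{source}:
\begin{compactitem}
\item it is a.s.\ terminating;
\item it is \emph{integrable}, that is, $0<\E[W]<\infty$;
\item it has \emph{bounded cumulative weight}, that is, $W\le M$ on all
terminating runs for some constant $M>0$.
\end{compactitem}
Its \emph{normalized output distribution} is the probability measure
\[
\mu^P[B]=\E[W\cdot\ind{B}(X)]\,/\,\E[W],\qquad B\subseteq\R^k\text{ Borel}.
\]

\noindent
\textbf{Problem.} Given admissible PPs $P^1,P^2$ with the same output variables,
certify that $\mu^{P^1}\ne\mu^{P^2}$.

\section{Equivalence Refutation Proof Rule}

We first recall weighted restarting, prove the one-pass inequality and deduce
that the transformation is correct. We then turn to soundness and completeness.

\subsection{Weighted Restarting}

Let $P$ be admissible with bound $M$. The program $\Pres$ of~\cite{source} has a
new variable $\wv$, initially $1$, and is obtained as follows.
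\begin{compactenum}
\item Every $\textbf{observe}(\phi)$ becomes ``$\textbf{if }\neg\phi$:
$\wv:=0$''.
\item Every $\textbf{score}(e)$ becomes ``$\wv:=\wv\cdot e$''.
\item A \emph{restart block} is appended. With probability $\wv/M$ it terminates
the program. Otherwise it resets all variables, auxiliary ones included, and
jumps to the initial location, so that the run is again in $\sinit$.
\end{compactenum}
It will not matter whether the block takes one step or several. From now on,
$K$, $S_n$, $T$, $\sinit$, $\Prob$ and $\E$ refer to $\Pres$.

\smallskip\noindent
\emph{The first pass.} Let $\tau$ be the first time at which the run has either
terminated or just made the jump in the restart block. Put $A=1$ in the former
case and $A=0$ otherwise. Then $\tau\le T$ and $\{\tau>n\}\in\mathcal{F}_n$.

Before it enters the block, $\Pres$ simply executes $P$ and records the weight in
$\wv$. So the block is entered a.s., and $\tau<\infty$ a.s. At the first entry,
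the output variables and $\wv$ have the joint law of the pair $(X,W)$ of $P$, and
we denote them by the same letters. By the definition of the block,
\begin{equation}\label{eq:end}
S_\tau\text{ is terminal with output }X\text{ if }A=1,
\qquad S_\tau=\sinit\text{ if }A=0,
\end{equation}
and $\E[A\mid X,W]=W/M$. The latter gives
\begin{equation}\label{eq:accept}
\E[A\cdot g(X)]=\frac{\E[W\cdot g(X)]}{M}=\frac{\E[W]}{M}\int g\,d\mu^P
\end{equation}
for Borel $g\ge0$. If $g$ has arbitrary sign and $A\cdot g(X)$ is integrable,
then taking positive and negative parts shows that $g$ is $\mu^P$-integrable and
that \eqref{eq:accept} still holds.

\begin{lemma}[One-pass inequality]\label{lem:pass}
Let $P$ be admissible. Let $f$ and $h$ be real Borel functions on the outputs and
on the states of $\Pres$, respectively. Suppose that every reachable state $s$
satisfies
\begin{equation}\label{eq:super}
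Kh(s)\le h(s),\qquad\text{and}\qquad h(s)=f(s^\out)\text{ if $s$ is terminal}.
\end{equation}
Put $Y_n=h(S_n)$ and suppose that $Z=\sup_n|Y_{n\wedge\tau}-Y_0|$ has finite
mean. Then $f$ is $\mu^P$-integrable and $\int f\,d\mu^P\le h(\sinit)$.
\end{lemma}

\begin{proof}
Note that $Y_0$ is the constant $h(\sinit)$. On $\{\tau>n\}$, both $|Y_n|$ and
$|Y_{n+1}|$ are at most the integrable variable $|Y_0|+Z$. The Markov property at
time $n$ thus gives
\[
\E\big[Y_{(n+1)\wedge\tau}-Y_{n\wedge\tau}\big]
=\E\big[\ind{\tau>n}\cdot(Kh-h)(S_n)\big]\le0 .
\]
Summing, we get $\E[Y_{n\wedge\tau}-Y_0]\le0$ for all $n$. By dominated
convergence, $Y_\tau-Y_0$ is integrable and has mean at most $0$. A rejected pass
ends where it began, so \eqref{eq:end} yields $Y_\tau-Y_0=A\cdot(f(X)-Y_0)$.
Hence, by~\eqref{eq:accept}, $f$ is $\mu^P$-integrable and
\begin{equation}\label{eq:key}
0\ \ge\ \E\big[A\cdot(f(X)-Y_0)\big]
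\ =\ \frac{\E[W]}{M}\Big(\int f\,d\mu^P-h(\sinit)\Big).
\end{equation}
Since $\E[W]>0$, the claim follows. \qed
\end{proof}

\begin{theorem}[Correctness of weighted restarting]\label{thm:restart}
If $P$ is admissible, then $\Pres$ is admissible and $\mu^{\Pres}=\mu^P$.
\end{theorem}

\begin{proof}
For a Borel set $B\subseteq\R^k$, let
$h_B(s)=\Prob_s[T<\infty,\ S_T^\out\in B]$. Conditioning on the first step, and
using that terminal states are absorbing, we have
\begin{equation}\label{eq:hit}
Kh_B=h_B,\qquad h_B(s)=\ind{B}(s^\out)\text{ for terminal }s,
\qquad 0\le h_B\le1 .
\end{equation}
So Lemma~\ref{lem:pass} applies, with $Z\le1$, to both $(\ind{B},h_B)$ and
$(-\ind{B},-h_B)$. Therefore
\begin{equation}\label{eq:value}
h_B(\sinit)=\mu^P[B].
\end{equation}
For $B=\R^k$, this says that $\Pres$ terminates a.s. Its terminating runs all
have cumulative weight $1$, as it has no conditioning statements. Thus it is
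admissible, and $\mu^{\Pres}[B]=h_B(\sinit)=\mu^P[B]$. \qed
\end{proof}

\subsection{Equivalence Refutation in PPs with Conditioning}

We recall the certificates of~\cite{pldi,source} in kernel notation. Fix a Borel
function $f\colon\R^k\to\R$. For a real Borel function $\eta$ on states, write
\[
\widehat\eta(s)=\eta(s)+f(s^\out).
\]
An \emph{invariant} is a set of states that includes every reachable state.

\begin{definition}[UESM and LESM]
The function $\eta$ is an \emph{upper expectation supermartingale (UESM)} for $f$
if, on some invariant, it vanishes at terminal states and satisfies
$K\widehat\eta\le\widehat\eta$. With the reverse inequality, it is a \emph{lower
expectation submartingale (LESM)} for $f$.
\end{definition}

\begin{definition}[OST-soundness]
Let $Y_n=\widehat\eta(S_n)$. The pair $(\eta,f)$ is \emph{OST-sound} if every
$Y_n$ is integrable and, for some constants, one of the following holds:
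\begin{compactitem}
\item[(C1)] $T\le c$ a.s.;
\item[(C2)] $|Y_{n\wedge T}|\le c$ for all $n$;
\item[(C3)] $\E[T]<\infty$, and $\E[\,|Y_{n+1}-Y_n|\mid\mathcal{F}_n]\le c$ for
all $n$;
\item[(C4)] $\Prob[T>n]\le c_1e^{-c_2n}$ and $|Y_{n+1}-Y_n|\le c\,n^d$ for all
large $n$, where $c_2>0$.\footnote{The sign of $c_2$ is implicit
in~\cite{source} and explicit in~\cite[Theorem~5.2]{wang}, where the condition
originates. Both impose the bound on increments for all $n$, which we do not
need.}
\end{compactitem}
\end{definition}

\begin{theorem}[Soundness of the proof rule]\label{thm:sound}
Let $P^1,P^2$ be admissible PPs with the same output variables, let $\sinit^i$ be
the initial state of $\Pres^i$, and let $f\colon\R^k\to\R$ be Borel. Suppose that
\begin{compactitem}
\item[i)] $U$ is a UESM for $f$ in $\Pres^1$ and $(U,f)$ is OST-sound;
\item[ii)] $L$ is an LESM for $f$ in $\Pres^2$ and $(L,f)$ is OST-sound;
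\item[iii)] $\widehat U(\sinit^1)<\widehat L(\sinit^2)$.
\end{compactitem}
Then $\mu^{P^1}\ne\mu^{P^2}$.
\end{theorem}

\begin{proof}
The pairs $(f,\widehat U)$ in $\Pres^1$ and $(-f,-\widehat L)$ in $\Pres^2$
satisfy~\eqref{eq:super} by definition. We check $\E[Z]<\infty$ for each, using
$\tau\le T$. Under (C2) we have $Z\le2c$. In the other cases, the triangle
inequality gives
\[
\E[Z]\le\sum_{n\ge0}\E\big[\ind{T>n}\cdot|Y_{n+1}-Y_n|\big].
\]
Every term is finite. For large $n$, the $n$-th term is zero under (C1), at most
$c\,\Prob[T>n]$ under (C3), and at most $c\,n^dc_1e^{-c_2n}$ under (C4). Since
$\sum_n\Prob[T>n]=\E[T]$, the series converges in each case.
Lemma~\ref{lem:pass} now gives
\begin{equation}\label{eq:gap}
\int f\,d\mu^{P^1}\le\widehat U(\sinit^1)<\widehat L(\sinit^2)
\le\int f\,d\mu^{P^2},
\end{equation}
so the two distributions differ. \qed
\end{proof}

The similarity rule in the appendix of~\cite{source} can also be read
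off~\eqref{eq:gap}. For a metric on outputs under which both distributions have
finite first moments, their Kantorovich distance is the supremum of
$|\int g\,d\mu^{P^1}-\int g\,d\mu^{P^2}|$ over $1$-Lipschitz $g$. If $f$ is
$1$-Lipschitz, this is at least $\widehat L(\sinit^2)-\widehat U(\sinit^1)$.

\begin{theorem}[Completeness of the proof rule]\label{thm:complete}
Let $P^1,P^2$ be admissible PPs with the same output variables and
$\mu^{P^1}\ne\mu^{P^2}$. Then some $f,U,L$ satisfy the hypotheses of
Theorem~\ref{thm:sound}, with condition (C2) in both programs.
\end{theorem}

\begin{proof}
Take a Borel set $B$ on which the distributions differ. Passing to its complement
if necessary, we have $\mu^{P^1}[B]<\mu^{P^2}[B]$. Let $h^i_B$ be the function
$h_B$ of $\Pres^i$. Following~\cite{source}, put $f=\ind{B}$ and define $U,L$ by
$\widehat U=h^1_B$ and $\widehat L=h^2_B$. With the set of all states as
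invariant, \eqref{eq:hit} gives i) and ii), where (C2) holds with $c=1$.
Equation~\eqref{eq:value} gives iii). \qed
\end{proof}

\noindent
\emph{Bounded termination time PPs.} This finishes the proof of the main result.
Because Lemma~\ref{lem:pass} needs a bound only during the first pass, it can
also exploit a time bound on $P$, which $\Pres$ usually does not inherit.

\begin{corollary}\label{cor:bounded}
Let $P^1,P^2$ be admissible and terminate a.s.\ within a fixed number of steps.
Then Theorem~\ref{thm:sound} holds with OST-soundness weakened to integrability
of every $Y_n$. This integrability is automatic if all arithmetic expressions are
polynomials, all sampled distributions have finite moments of every order, $f$ is
a polynomial, and $U,L$ are polynomials at each location.
\end{corollary}

\begin{proof}
Each instruction of $P^i$ is replaced by a bounded number of steps, and the
restart block has bounded length. So $\tau\le N$ a.s.\ for a constant $N$, and
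$Z\le\sum_{n\le N}|Y_n-Y_0|$ is integrable. Lemma~\ref{lem:pass} again
gives~\eqref{eq:gap}.

Random variables with all moments finite are closed under sums and products. In
the polynomial case, each program variable at time $n+1$ is a finite sum of
terms, each an indicator times either a fresh sample or a polynomial in the
variables at time $n$. By induction, all variables have finite moments at every
time, and hence so does $Y_n$. \qed
\end{proof}

\section{Conclusion}

For a.s.\ terminating PPs whose cumulative weight is bounded and has positive
mean, we derived the correctness of weighted restarting and the soundness and
completeness of the refutation rule from one inequality about the first pass. It
would be interesting to find out whether other checkable bounds on a single pass,
beyond that of Corollary~\ref{cor:bounded}, make certificates easier to
synthesize.

\end{document}
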